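\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{tikz}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\hM}{\hat{\mathcal{M}}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\payoff}{\mathit{payoff}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\fast}{\mathit{fast}}
\newcommand{\slow}{\mathit{slow}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}

\title{The Trade-off between Resilience and Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A scheduler for a Markov decision process (MDP) with repair is resilient if,
after every error, it recovers almost surely, and does so within a cost bound
$R$ with probability at least $\wp$. Baier et al.\ showed how to maximize the
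long-run availability over such schedulers when $\wp$ is given. We ask how the
optimum depends on $\wp$, and we characterize exactly the functions that occur.
Unlike the concave, piecewise linear curves of classical constrained MDPs, they
comprise all bounded, non-negative, non-increasing, piecewise rational functions
over $\Rat$ that satisfy one local condition at irrational thresholds.
For $R$ in unary, the supremum of the thresholds that permit a given availability
is computable exactly in polynomial time, although it can be any algebraic number
in $(0,1)$. In contrast, deciding whether a weighted sum of threshold and
availability can reach a given value is NP-complete, and deciding whether one
system is at least as good as another at all thresholds is coNP-complete.
Both lower bounds hold with a single error state.
\end{abstract}

\section{Introduction}

A system that must recover quickly from errors usually pays for this with
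performance. A restart may meet the deadline but discard useful work, whereas a
careful repair preserves the work and takes too long. Baier, Dubslaff,
Koren\v{c}iak, Ku\v{c}era and \v{R}eh\'ak~\cite{BDKKR17} model this conflict by
\emph{Markov decision processes (MDPs) with repair}. Operational states earn
payoffs, and the states between an error and the next operational state incur
costs. A scheduler is \emph{resilient} if, after every history that ends in an
error, the repair succeeds almost surely and costs at most $R$ with probability
at least $\wp$. For $R$ in unary, they compute in polynomial time a resilient
scheduler of maximal \emph{availability}, i.e., expected mean payoff.

The threshold $\wp$ is an input to that algorithm, but a designer has to choose
it. To do so, one wants to know what a stronger guarantee costs. We therefore
study the \emph{trade-off curve}, which maps $\wp$ to the optimal availability
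$A(\wp)$. For an MDP with a constraint on a second expected mean payoff, the
corresponding curve is concave and piecewise linear, and the best compromise is
found by linear programming. The reason is that two schedulers can be mixed.
This reasoning fails for resilience. The guarantee is conditional on each error,
so a mixture of schedulers for $\wp_1$ and $\wp_2$ may guarantee no more than
$\min(\wp_1,\wp_2)$.

\paragraph{Our Contribution.}
We determine the class of trade-off curves (Theorem~\ref{thm:char}). A curve is
finite on an interval $(0,\rho]$ with $\rho$ rational, unless no threshold is
feasible. There it is bounded, non-negative, non-increasing and piecewise rational
over $\Rat$. At rational thresholds nothing else is required, so jumps on either
side, kinks and stationary points all occur. Near an irrational threshold, the
curve must be the maximum of two rational functions, each of which is constant, or
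positive with non-zero slope. These conditions are also sufficient, for every
fixed $R$. If all cycles of the system pass through an operational initial state,
the only additional condition is left-continuity.

We then determine the complexity of three design problems for unary $R$
(Theorem~\ref{thm:compl}). The best threshold for a prescribed availability can be
any algebraic number in $(0,1)$, and it is computable exactly in polynomial time.
Deciding whether $A(\wp)+c\,\wp\geq\theta$ for some $\wp$ is NP-complete, although
only one number is to be chosen and each rational choice can be evaluated in
polynomial time. Comparing the curves of two systems is coNP-complete. One error
state per system suffices for both lower bounds, and also for a curve with
exponentially many pieces.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=2.3cm,y=1cm,font=\scriptsize,>=stealth,
  op/.style={draw,rounded corners=6pt,inner sep=5pt},
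  er/.style={draw,thick,inner sep=5pt}]
\node[op] (s) at (0,0) {$s_0$};
\node[er] (e) at (1,0) {$e$};
\node[op,very thick,label=above:{cost $R{+}1$}] (r) at (2,0.6) {$\mathit{rep}$};
\node[op,label=right:{payoff $1$}] (g) at (3,0.6) {$\mathit{good}$};
\node[op,label=right:{payoff $0$}] (b) at (3,-0.6) {$\mathit{bad}$};
\draw[->] (s) to[bend left=20] (e);
\draw[->] (e) to[bend left=20] node[below] {$\fast,\ 1/2$} (s);
\draw[->] (e) -- node[above,sloped] {$\slow$} (r);
\draw[->] (r) -- (g);
\draw[->] (e) -- node[below,sloped] {$\fast,\ 1/2$} (b);
\end{tikzpicture}
\caption{A system with one error state $e$ and a non-linear trade-off curve. The
states $s_0$, $\mathit{good}$ and $\mathit{bad}$ are operational, and the last two
are absorbing. Costs and payoffs that are not shown are zero.}
\label{fig:ex}
\end{figure}

\paragraph{Example.}
In Fig.~\ref{fig:ex}, the action $\fast$ always meets the cost bound and $\slow$
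never does. A scheduler is thus resilient iff it plays $\fast$ with probability
at least $\wp$ at each visit to $e$. The optimal availability $V\in[0,1]$ satisfies
$V=\max_{\wp\leq y\leq1}(1-y+yV/2)=1-\wp+\wp V/2$, so
\begin{equation}\label{eq:V}
  V(\wp)\ =\ \frac{2(1-\wp)}{2-\wp}.
\end{equation}
If $\mathit{good}$ is replaced by the initial state of a second copy of the system,
the curve becomes $V^2$, which is not concave. The best threshold that permits
availability $1/2$ is then $(6-2\sqrt2)/7$.

\paragraph{Related work.}
Convex trade-offs are well understood for constrained MDPs~\cite{Altman99} and for
MDPs with several $\omega$-regular or mean-payoff
objectives~\cite{EKVY08,BBCFK14}. Probabilistic guarantees imposed after every
history are studied in \cite{BDKKR17} and, for a temporal logic,
in~\cite{BBGR22}, in both cases with given thresholds. We know of no earlier
description of the dependence on the threshold in the model of~\cite{BDKKR17}.

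Two earlier characterizations are close in spirit to ours. Lehrer, Solan and
Solan~\cite{LSS16} describe the value of an MDP as a function of the discount
factor. Mossel and Peres~\cite{MP05} show that finite automata reading a coin of
unknown bias simulate exactly the rational functions over $\Rat$ from $(0,1)$ to
$(0,1)$. We borrow their idea of tossing a block of coins and applying P\'olya's
theorem. The new difficulty is that $\wp$ is only a lower bound on the bias. The
scheduler may raise the bias of any coin, and the construction must ensure that
this never helps.

Our NP upper bound uses the guess-and-check method known from parametric MDPs with
a fixed number of parameters~\cite{JKPW21}. That a single non-linear term can make
a linear program NP-hard goes back to Pardalos and Vavasis~\cite{PV91} and
Matsui~\cite{Matsui96}. Those reductions may write down arbitrary linear
constraints, whereas ours has to work with the maxima and averages that an MDP
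provides. It uses the classical approximation of a parabola by sawtooth functions
(see, e.g.,~\cite{Yarotsky17}).

\section{Notations and problem statement}

We write $\Rat(x)$ for the field of rational functions with rational coefficients.
For a distribution $\mu$ and a vector $h$, we put $\mu\cdot h=\sum_s\mu(s)h_s$.
All numbers in the input, other than $R$, are fractions of binary integers.

\subsection{Markov decision processes with repair}

The model is that of \cite{BDKKR17}. Let $(S,\Act,P,\sinit)$ be a finite MDP with
rational transition probabilities, in which every state has an enabled action. A
\emph{scheduler} maps each finite path to a distribution over the actions enabled
in its last state. An \emph{MDP with repair} $\cM$ has in addition disjoint sets
$\Err,\Op\subseteq S$ of \emph{error} and \emph{operational} states and functions
$\payoff,\cost\colon S\to\Nat$. Payoffs vanish outside $\Op$, and costs vanish on
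$\Op$. A path that leaves an error state must visit $\Op$ before it can visit
$\Err$ again.

A \emph{repair} is the part of a path from an error state to the next operational
state. Given $R\in\Nat$, it is \emph{on time} if the costs of its states add up to
at most $R$. The \emph{availability} of a scheduler is the expectation of
$\liminf_{n}\frac1n\sum_{i<n}\payoff(s_i)$, where $s_0s_1\ldots$ are the states
visited from $s_0=\sinit$.

We call $\cM$ \emph{regenerative} if $\sinit\in\Op$ and every cycle of the
underlying graph passes through $\sinit$.

\subsection{Resilient schedulers and trade-off curves}

Let $\wp\in(0,1]$ be real. A scheduler is \emph{$\wp$-resilient} if, conditioned on
any finite path from $\sinit$ that has positive probability and ends in an error
state, the repair that begins there ends almost surely and is on time with
probability at least~$\wp$.

\begin{definition}[Trade-off curve]
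The \emph{trade-off curve} $A_{\cM,R}$ maps $\wp\in(0,1]$ to the supremum of the
availabilities of the $\wp$-resilient schedulers, where $\sup\varnothing=-\infty$.
\end{definition}

We omit the indices when they are clear. The curve is non-increasing and bounded
above by the largest payoff. We use the following result on its individual points.

\begin{proposition}[{\cite[Lemma 3, Corollary 1, Proposition 1]{BDKKR17}}]
\label{prop:known}
From $\cM$ and $R$ one can compute, in time polynomial in $|\cM|$ and $R$, an MDP
with repair $\hM$ with the same error states, and sets $\Op_e$ of its operational
states, such that:
\begin{enumerate}
\item[(a)] The schedulers of $\cM$ and $\hM$ correspond to each other, preserving
availability and the conditional probabilities that a repair ends and that it is on
time. In $\hM$, a repair from $e$ is on time iff it ends in $\Op_e$.
\item[(b)] For rational $\wp$, one can decide in polynomial time whether $\hM$ has a
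$\wp$-resilient scheduler. If so, an optimal one that is memoryless and randomized
exists and can be computed in polynomial time.
\end{enumerate}
\end{proposition}

Here $\hM$ records the last error and the cost spent on it, as long as this cost is
at most $R$. By (a), $\cM$ and $\hM$ have the same curve. By (b), $A(\wp)$ is
computable in polynomial time for rational $\wp$ and unary $R$.

\section{The results}

\begin{definition}[Admissible functions]
A function $f\colon(0,1]\to[0,\infty)\cup\{-\infty\}$ is \emph{admissible} if it is
finite exactly on an interval $(0,\rho]$ with $\rho>0$ rational, and on this
interval the following holds.
\begin{description}
\item[(C1)] $f$ is bounded and non-increasing.
\item[(C2)] After removing finitely many points, $f$ agrees with an element of
$\Rat(x)$ on each remaining interval. Moreover, $f$ is rational at all rational
points.
\item[(C3)] Every irrational $\alpha$ has a neighborhood on which $f=\max(g_1,g_2)$,
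where each $g_i\in\Rat(x)$ is a non-negative constant or satisfies
$g_i(\alpha)>0>g_i'(\alpha)$.
\end{description}
\end{definition}

\begin{theorem}\label{thm:char}
Fix $R\in\Nat$, and let $f\colon(0,1]\to[0,\infty)\cup\{-\infty\}$ be finite
somewhere. Then $f=A_{\cM,R}$ for some MDP with repair $\cM$ iff $f$ is admissible.
Further, $f=A_{\cM,R}$ for some regenerative $\cM$ iff $f$ is admissible and
left-continuous where it is finite.
\end{theorem}

Condition (C3) separates functions that look much alike. For instance,
\[
  1-(2\wp-1)^3,\qquad \max(1-\wp^2,\tfrac12),\qquad \min(1-\wp^2,\tfrac34)
\]
are trade-off curves, whereas the following violate (C3) at $1/\sqrt2$:
\[
  1-(2\wp^2-1)^3,\qquad \max(\tfrac12-\wp^2,0),\qquad \min(1-\wp^2,\tfrac12).
\]

\begin{theorem}\label{thm:compl}
Let the cost bound $R$ be encoded in unary.
\begin{enumerate}
\item[(a)] Given $\cM$, $R$ and $\theta\in\Rat$, the number
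$\wp^*=\sup(\{0\}\cup\{\wp:A(\wp)\geq\theta\})$ is algebraic of degree at most
$\max(1,|\Err|)$. In polynomial time one can compute its minimal polynomial and an
isolating interval, and decide whether $\wp^*>0$ and $A(\wp^*)\geq\theta$. Every
algebraic number in $(0,1)$ occurs as $\wp^*$.
\item[(b)] Given $\cM$, $R$ and rationals $c,\theta\geq0$, it is NP-complete to
decide whether $A(\wp)+c\,\wp\geq\theta$ for some $\wp\in(0,1]$.
\item[(c)] Given $\cM_1$, $\cM_2$ and $R$, it is coNP-complete to decide whether
$A_{\cM_1,R}(\wp)\leq A_{\cM_2,R}(\wp)$ for all $\wp\in(0,1]$.
\end{enumerate}
The lower bounds hold for every fixed $R$ and for systems with one error state.
\end{theorem}

The proofs proceed as follows. Section~\ref{sec:nec} writes the curve as a maximum
of finitely many rational functions and shows that an optimal one among them cannot
be stationary unless it is constant. This gives (C1)--(C3).
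Section~\ref{sec:suf} realizes short arcs of an admissible function and assembles
them by a compactness argument. Sections~\ref{sec:upper} and~\ref{sec:lower} prove
Theorem~\ref{thm:compl}. Two standard lemmas are proved in the appendix.

\subsection{The structure of trade-off curves}\label{sec:nec}

In this subsection we work in $\hM$. A \emph{plan} for $e\in\Err$ is a scheduler for
a single repair from $e$ whose expected number of steps $T$ is finite. We write
$\mu$ for the distribution of the state in which the repair ends, and
$p=\mu(\Op_e)$ for its probability of being on time. A plan is \emph{basic} if it is
memoryless and deterministic. There are finitely many basic plans, and their values
$\mu,T,p$ are rational of size polynomial in $|\hM|$. A \emph{mixture} of plans
draws one of them at random when the error occurs.

\begin{lemma}\label{lem:mix}
For every plan there is a mixture of basic plans with the same $\mu$, and hence the
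same $p$, whose expected number of steps is no larger.
\end{lemma}

We cut paths into \emph{epochs}. An epoch that begins in an error state is the whole
repair, and any other epoch is a single step. A scheduler is \emph{stationary} if
its behavior during an epoch depends only on that epoch, and is a plan whenever the
epoch begins in an error state. Let $W$ be the set of states in which an epoch
begins with positive probability. For $s\in W$, let $\mu_s$ be the distribution of
the start of the next epoch and $T_s\geq1$ the expected length of the epoch. The
$\mu_s$ form a Markov chain on $W$. By the strong law of large numbers, the
availability is
\begin{equation}\label{eq:avail}
  \sum_C \Pr(\text{reach }C)\cdot G_C,\qquad\text{where}\quad
  G_C=\frac{\sum_{s\in C}\xi_C(s)\,\payoff(s)}{\sum_{s\in C}\xi_C(s)\,T_s}.
\end{equation}
Here $C$ ranges over the recurrent classes of the chain, and $\xi_C$ is the
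invariant distribution of $C$.

An \emph{option} for $e$ is one of the following:
\begin{itemize}
\item A single basic plan. It is \emph{valid} for $\wp\leq p$.
\item A pair of basic plans with on-time probabilities $p^-<p^+$. It is \emph{valid}
for $p^-<\wp<p^+$, and then stands for the mixture that gives the second plan the
weight $t_e=(\wp-p^-)/(p^+-p^-)$.
\end{itemize}
The mixtures of basic plans with on-time probability at least $\wp$ form the
intersection of a simplex with a half-space. Its vertices are the options valid
for $\wp$.

A \emph{profile} $\kappa$ consists of a set $W\ni\sinit$, an action for each
$s\in W\setminus\Err$ and an option for each $e\in W\cap\Err$, such that $W$ is
exactly the set of states reachable from $\sinit$ by the resulting epochs. This does
not depend on the weights $t_e\in(0,1)$. Let $J_\kappa\subseteq(0,1]$ be the set of
thresholds for which all options of $\kappa$ are valid. It is an interval with
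rational endpoints of polynomial size. We consider only profiles with
$J_\kappa\neq\varnothing$. For $\wp\in J_\kappa$, the profile defines a stationary
$\wp$-resilient scheduler, whose availability we denote by $f_\kappa(\wp)$.

\begin{lemma}\label{lem:rational}
The function $f_\kappa$ is a quotient of integer polynomials of degree at most
$|\Err|$, with a denominator that has no zero in $J_\kappa$. These polynomials are
computable from $\kappa$ in time polynomial in $|\hM|$.
\end{lemma}

\begin{proof}
The graph of the chain on $W$ is the same for all $\wp\in J_\kappa$. For a recurrent
class $C$, consider the linear system
\begin{equation}\label{eq:rec}
  G_C\,T_s+h_s\ =\ \payoff(s)+\mu_s\cdot h\qquad(s\in C)
\end{equation}
in the unknowns $G_C$ and $h$, where $h$ is fixed to $0$ in one state. Summing the
equations with the weights $\xi_C(s)$ gives the value of $G_C$
in~\eqref{eq:avail}. In the homogeneous system this gives $G_C=0$, so that $h$ is
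harmonic on $C$, hence constant, hence zero. The system is therefore non-singular.
The probabilities of reaching the classes solve non-singular systems with one common
matrix, whose rows correspond to the transient states.

In all these systems only the rows of error states depend on $\wp$, and they do so
affinely. Each error state in $W$ is either transient or in exactly one class.
Cramer's rule and \eqref{eq:avail} give the claim. The determinants can be computed
by interpolation.\qed
\end{proof}

\begin{lemma}\label{lem:max}
For all $\wp\in(0,1]$ we have $A(\wp)=\max\{f_\kappa(\wp):\wp\in J_\kappa\}$, where
$\max\varnothing=-\infty$.
\end{lemma}

\begin{proof}
The inequality ``$\geq$'' is clear. For the converse, let $\wp$ first be rational
with $A(\wp)\geq0$. The optimal scheduler of Proposition~\ref{prop:known}(b) is
stationary, because a memoryless repair that ends almost surely has finite expected
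length. Replace its plans by the mixtures of Lemma~\ref{lem:mix}. This preserves $W$
and resilience, and by \eqref{eq:avail} it does not decrease the availability. Each
mixture is a convex combination of valid options whose repairs end in $W$.

To remove this last randomization, we use Schweitzer's
transformation~\cite{Schweitzer71}. Define a finite MDP on $W$ with the given
payoffs. Non-error states keep those actions that stay in $W$. An error state $e$
has one action for each valid option $(\mu,T)$ that ends in $W$. This action moves
according to $\mu$ with probability $1/T$ and otherwise stays in $e$. Combining
options with weights $y_j$ corresponds to combining these actions with weights
proportional to $y_jT_j$. The resulting chain has the same recurrent classes and
absorption probabilities as the chain of epochs, and its invariant distributions are
proportional to $\xi_C(s)T_s$. Since $T_s=1$ whenever $\payoff(s)\neq0$, its expected
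mean payoff is \eqref{eq:avail}. A finite MDP has a memoryless deterministic
scheduler of maximal expected mean payoff \cite[Chapter~9]{Puterman94}. Restricted to
its reachable states, this is a profile $\kappa$ with $f_\kappa(\wp)\geq A(\wp)$.

An irrational $\wp$ is not an endpoint of any $J_\kappa$. Near it, the right-hand
side is thus continuous or identically $-\infty$. It agrees with the monotone
function $A$ at all rational points, and hence at $\wp$.\qed
\end{proof}

The next lemma is the source of condition (C3).

\begin{lemma}\label{lem:slope}
If $\wp\in J_\kappa$ and $f_\kappa(\wp)=A(\wp)$, then $f_\kappa$ is constant or
$f_\kappa'(\wp)<0$.
\end{lemma}

\begin{proof}
Regard the weights $t_e\in(0,1)$ of the pairs in $\kappa$ as independent variables,
and let $F(t)$ be the availability. As in Lemma~\ref{lem:rational}, $F$ is a rational
function without poles. Let $t^*$ be the weights that belong to $\wp$. Increasing a
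weight preserves $\wp$-resilience, so optimality gives $\partial_eF(t^*)\leq0$ for
all $e$. Since
\[
  f_\kappa'(\wp)\ =\ \sum\nolimits_e\frac{\partial_eF(t^*)}{p_e^+-p_e^-},
\]
either $f_\kappa'(\wp)<0$ or all partial derivatives vanish at $t^*$. We show that
$F$ is constant in the second case. Let $\Delta\mu_e$ and $\Delta T_e$ be the
differences between the second and the first plan of the pair at $e$.

Suppose that $e$ lies in a recurrent class $C$. Then $t_e$ influences only the term
$G_C$ in \eqref{eq:avail}. Differentiating \eqref{eq:rec} and summing with the
weights $\xi_C(s)$ yields
\[
  \partial_eF\ =\ \frac{\Pr(\text{reach }C)\,\xi_C(e)}{\sum_{s\in C}\xi_C(s)T_s}
  \,\bigl(\Delta\mu_e\cdot h-G_C\,\Delta T_e\bigr).
\]
The first factor is positive, so the bracket vanishes at $t^*$. This holds for all
pairs in $C$. Hence the solution $(G_C,h)$ of \eqref{eq:rec} at $t^*$ is a solution
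for every $t$, and $G_C$ does not depend on $t$.

Let $G_s$ be the availability from $s$. The vector $G$ is the unique solution of
$G_s=G_C$ for $s\in C$ and $G_s=\mu_s\cdot G$ for transient $s$. For transient $e$,
differentiation gives $\partial_eF=n_e\,(\Delta\mu_e\cdot G)$, where $n_e>0$ is the
expected number of visits to $e$. So $\Delta\mu_e\cdot G=0$ at $t^*$. Again the
solution at $t^*$ is a solution for every $t$. Thus $F=G_{\sinit}$ is constant.\qed
\end{proof}

\begin{proposition}\label{prop:nec}
Every trade-off curve that is finite somewhere is admissible.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:max} and monotonicity, $A$ is finite on $(0,\rho)$ and $-\infty$
on $(\rho,1]$, where $\rho$ is the right endpoint of some $J_\kappa$. Replace each
pair in this $\kappa$ by its second plan and drop the unreachable states. The
resulting profile is valid for $\rho$, so $A(\rho)$ is finite too.

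Condition (C1) is clear. Condition (C2) follows from Lemmas~\ref{lem:rational}
and~\ref{lem:max}, as distinct rational functions meet only finitely often.

Let $\alpha<\rho$ be irrational. Each $J_\kappa$ contains or avoids a whole
neighborhood of $\alpha$. Among the functions $f_\kappa$ with $\alpha\in J_\kappa$,
choose $g_1$ and $g_2$ that equal $A$ immediately to the left and to the right of
$\alpha$. By continuity both equal $A$ at $\alpha$, and near $\alpha$ both lie
between $0$ and $A$. So $A=\max(g_1,g_2)$ near $\alpha$. If $g_i$ is not constant,
then $g_i'(\alpha)<0$ by Lemma~\ref{lem:slope}. As $g_i$ is non-negative just to the
right of $\alpha$, also $g_i(\alpha)>0$.\qed
\end{proof}

\subsection{Realizing admissible functions}\label{sec:suf}

A path of a regenerative system splits into \emph{rounds} of length at most $|S|$,
each starting with a visit to $\sinit$. Every repair ends no later than the next such
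visit, so it makes sense to call a scheduler for a single round $\wp$-resilient.

\begin{lemma}\label{lem:round}
If $\cM$ is regenerative, then $A(\wp)$ is the maximum, over the $\wp$-resilient
schedulers for a single round, of the expected payoff of the round divided by its
expected length. Moreover, $A$ is left-continuous where it is finite.
\end{lemma}

We shall realize a rational function $N/D$ by a round with expected payoff $N(\wp)$
and expected length $D(\wp)$. For this, the representation $N/D$ must satisfy a
condition that is stronger than monotonicity of the quotient.

\begin{definition}[Arcs]
An \emph{arc} is a triple $(a,b,g)$ with rationals $0\leq a<b\leq1$ and
$g\in\Rat(x)$, where $g$ is a non-negative constant or has the following property.
There are $N,D\in\Rat[x]$ and $H\in\Rat$ such that $g=N/D$, \ $D>0$ and $g\leq H$ on
$[a,b]$, and
\begin{equation}\label{eq:arc}
  N>0\quad\text{and}\quad N'-vD'<0\qquad\text{on }(a,b),\text{ for }v\in\{0,H\}.
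\end{equation}
The \emph{value} of the arc at $\wp$ is $g(\max(a,\wp))$ for $\wp\leq b$, and
$-\infty$ for $\wp>b$.
\end{definition}

\begin{lemma}\label{lem:realize}
For every finite non-empty set of arcs and every $R$, some regenerative MDP with
repair has the maximum of their values as its trade-off curve.
\end{lemma}

\begin{proof}
Consider an arc $(a,b,N/D)$. If its function is constant, take constant $N$ and $D>0$
and $H=N/D$. Put $t=(x-a)/(b-a)$, and for large $n\geq1$ expand
\[
  N=\sum_{k=0}^nN_k\binom nk t^k(1-t)^{n-k},\qquad
  D=\sum_{k=0}^nD_k\binom nk t^k(1-t)^{n-k}.
\]
By P\'olya's theorem \cite[Theorem~56]{HLP52}, a polynomial in $t$ that is positive
on $[0,1]$ has positive coefficients in this basis for all large $n$. A polynomial
that is positive on $(0,1)$ is $t^i(1-t)^j$ times such a polynomial, so its
coefficients are non-negative for all large $n$. The derivative of $N-vD$ with
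respect to $t$ has the coefficients $n\bigl((N_{k+1}-vD_{k+1})-(N_k-vD_k)\bigr)$ in
the basis of degree $n-1$. By \eqref{eq:arc}, we can thus fix $n$ such that
$N_k\geq0$, $D_k>0$, and
\begin{equation}\label{eq:mono}
  N_k-vD_k\ \text{ is non-increasing in }k
\end{equation}
for $v\in\{0,H\}$, and hence for all $v\in[0,H]$. For a constant arc this is trivial.
After multiplying $N$ and $D$ by a positive integer, all $N_k$ and $D_k$ are integers
and $D_k\geq3n+1$.

An \emph{$(a,b)$-switch} is an error state of cost $0$ with two actions, $\slow$ and
$\fast$. Each action has two non-operational successors of its own, with costs $0$
and $R+1$. The successor of cost $0$ has probability $a$ under $\slow$ and $b$ under
$\fast$. The next step leads to an operational state that depends only on the action.
Resilience at the switch is impossible for $\wp>b$. For $\wp\leq b$, it means that
$\fast$ is played with probability at least
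\[
  t_\wp\ =\ \frac{\max(a,\wp)-a}{b-a}.
\]

The initial state is operational and has one action for each arc. This action starts
a round that passes through $n$ consecutive $(a,b)$-switches, each taking three
steps. The states record the number of switches passed and the number $k$ of times
$\fast$ was played. The operational state after the last switch has payoff $N_k$. It
is followed by $D_k-3n-1$ further operational states and then by $\sinit$. All other
payoffs are $0$. So the round has payoff $N_k$ and length $D_k$.

A $\wp$-resilient scheduler cannot choose an arc with $b<\wp$. Suppose it chooses an
arc with $b\geq\wp$, and let $v\in[0,H]$ be the value of that arc. At each switch,
$\fast$ has conditional probability at least $t_\wp$, given the entire past. The final
count $k$ therefore stochastically dominates a binomial variable with parameters $n$
and $t_\wp$. By \eqref{eq:mono},
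\[
  \Exp[N_k-vD_k]\ \leq\ N(\max(a,\wp))-v\,D(\max(a,\wp))\ =\ 0,
\]
with equality if $\fast$ is always played with probability $t_\wp$. The left-hand
side does not increase when $v$ is replaced by the largest value of any arc at $\wp$.
The claim follows from Lemma~\ref{lem:round}.\qed
\end{proof}

A decreasing function need not come with a representation that
satisfies~\eqref{eq:arc}. Locally, however, we can obtain one by making the
denominator almost constant.

\begin{lemma}\label{lem:local}
Let $g\in\Rat(x)$ have no pole at $r\in[0,1]$.
\begin{enumerate}
\item[(a)] Let $r$ be rational. If $r<1$ and $g$ is non-negative and non-increasing
immediately to the right of $r$, then $(r,r+\eta,g)$ is an arc for all small rational
$\eta>0$. The same holds for $(r-\eta,r,g)$ on the left of $r>0$.
\item[(b)] If $0<r<1$ and $g(r)>0>g'(r)$, then $(a,b,g)$ is an arc for all rationals
$a<r<b$ close enough to $r$.
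\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $g$ is not constant. Write $g=N^\circ/D^\circ$ with
$N^\circ,D^\circ\in\Rat[x]$ and $D^\circ(r)\neq0$, and fix a rational $H>g(r)$. Let
$m-1\geq0$ be the order of vanishing of $g'$ at $r$, and let $Z$ be the Taylor
polynomial of order $m$ of $1/D^\circ$ at $r$. Put $N=ZN^\circ$ and $D=ZD^\circ$.
Then $D(r)=1$ and $D'=O(|x-r|^m)$. For $v\in\{0,H\}$ and $x\to r$ we get
\[
  N'-vD'\ =\ g'D+(g-v)D'\ =\ g'\cdot(1+o(1)).
\]
In case (a), $Z$ has rational coefficients. On a short open interval on the given
side of $r$ we have $g'<0$, and hence $g>0$. This yields \eqref{eq:arc}.

In case (b), the strict inequalities $D>0$, $N>0$, $g<H$ and $N'-vD'<0$ hold at $r$
itself. They persist when the coefficients of $Z$ are replaced by close rationals,
and then they hold in a neighborhood of $r$.\qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:char}.}
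Necessity follows from Proposition~\ref{prop:nec} and Lemma~\ref{lem:round}. Let $f$
be admissible and finite on $(0,\rho]$. To each $r\in[0,\rho]$ we assign an open
neighborhood and at most two arcs $(a,b,g)$ with $[a,b]\subseteq[0,\rho]$ and
$g\leq f$ on $(a,b)$.
\begin{itemize}
\item Let $r$ be rational. On each side of $r$ that lies in $[0,\rho]$, the function
$f$ agrees near $r$ with an element of $\Rat(x)$ by (C2). By (C1) this element has no
pole at $r$. Lemma~\ref{lem:local}(a) gives an arc on that side with $g=f$ on $(a,b)$.
\item Let $r$ be irrational. Then (C3) and Lemma~\ref{lem:local}(b) give arcs
$(a,b,g_1)$ and $(a,b,g_2)$ with $a<r<b$ and $f=\max(g_1,g_2)$ on $(a,b)$.
\end{itemize}
The neighborhood consists of $r$ and the intervals $(a,b)$ of its arcs. Finitely many
of these neighborhoods cover $[0,\rho]$. We call their arcs \emph{covering arcs}. For
each rational center $r>0$ of one of them, we add the constant \emph{point arc}
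$(0,r,f(r))$.

For each $\wp\in(0,\rho]$, the value $f(\wp)$ is attained by a point arc, or by a
covering arc with $a<\wp<b$. For $\wp>\rho$ all values are $-\infty$. Since $f$ is
non-increasing, the value of a point arc never exceeds $f$. The same is true of a
covering arc at all $\wp\neq b$, because for $\wp\leq a$ we have
$g(a)\leq\lim_{x\downarrow a}f(x)\leq f(\wp)$.

If $f$ is left-continuous, then also $g(b)\leq f(b)$. So $f$ is the maximum of the
values of all these arcs, and Lemma~\ref{lem:realize} provides a regenerative system.

In general, we build a separate system for each arc by Lemma~\ref{lem:realize}, and
let a new operational initial state choose among them once. In front of the system of
each covering arc $(a,b,g)$ we place a $(0,b)$-switch. Its action $\slow$ leads into
that system. Its action $\fast$ leads back to the switch through an operational state
of payoff $0$. For $\wp<b$, a resilient scheduler can play $\slow$ with probability
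$1-\wp/b>0$ at each visit and so enter the system almost surely. The value of the arc
is then unchanged. For $\wp=b$, it must play $\fast$ forever and obtains
availability $0\leq f(b)$. For $\wp>b$, the branch cannot be used. The curve of the
whole system is the maximum over its branches, which is $f$.\qed

\medskip
The construction also shows that the curves for finitely many cost bounds are related
by nothing but monotonicity.

\begin{corollary}
For all admissible $f_0\leq f_1\leq\dots\leq f_k$ there is one MDP with repair $\cM$
such that $A_{\cM,R}=f_R$ for $R=0,\dots,k$.
\end{corollary}

\begin{proof}
Realize each $f_i$ as above, but use the costs $i$ and $k+1$ in its switches. This
system has the curve $f_i$ for $i\leq R\leq k$, and has no resilient scheduler for
$R<i$. An initial choice among the systems gives $\max_{i\leq R}f_i=f_R$.\qed
\end{proof}

\subsection{Upper complexity bounds}\label{sec:upper}

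We prove part (a) and the upper bounds in parts (b) and (c) of
Theorem~\ref{thm:compl}. As $R$ is unary, $\hM$ and all profiles have polynomial size.
We use standard facts on univariate integer polynomials of polynomial degree and
coefficient length~\cite{BPR06}. Their factors have polynomial coefficient length,
distinct roots are at least $2^{-\mathrm{poly}}$ apart, and their signs on a rational
interval can be determined in polynomial time.

\paragraph{Part (a).}
Suppose that $\wp^*$ is neither $0$ nor an endpoint of some $J_\kappa$. By
Lemma~\ref{lem:max}, $A$ is then continuous at $\wp^*$, and $A(\wp^*)=\theta$. The
function $f_\kappa$ that equals $A$ immediately to the right of $\wp^*$ is smaller
than $\theta$ there and equals $\theta$ at $\wp^*$. By Lemma~\ref{lem:rational},
$\wp^*$ is thus in all cases a root of a non-zero integer polynomial of degree at most
$\max(1,|\Err|)$ and polynomial coefficient length.

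Since $A$ is monotone, bisection with Proposition~\ref{prop:known} approximates
$\wp^*$ to any polynomial number of bits in polynomial time. The algorithm of Kannan,
Lenstra and Lov\'asz~\cite{KLL88} recovers the minimal polynomial of an algebraic
number in polynomial time from a number of bits that is polynomial in given bounds on
its degree and coefficient length. The bisection also supplies an isolating interval.
If $\wp^*$ is irrational, then $A(\wp^*)=\theta$ as shown above. If it is a positive
rational, we evaluate $A(\wp^*)$.

Now let $\alpha\in(0,1)$ be algebraic. Its minimal polynomial $q$ has a simple root at
$\alpha$, and we choose the sign of $q$ so that $q'(\alpha)<0$. By
Lemma~\ref{lem:local}(b), there is an arc $(a,b,1+q)$ with $a<\alpha<b$ and $q'<0$ on
$[a,b]$. Its system from Lemma~\ref{lem:realize} has $\wp^*=\alpha$ for $\theta=1$.

\paragraph{Part (b).}
Guess a profile $\kappa$, compute $J_\kappa$ and $f_\kappa$, and test whether
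$f_\kappa(\wp)+c\,\wp\geq\theta$ somewhere in $J_\kappa$. This is correct by
Lemma~\ref{lem:max} and takes polynomial time by Lemma~\ref{lem:rational}.

\paragraph{Part (c).}
Consider the profiles of both systems. Call a number \emph{critical} if it is $0$,
$1$, an endpoint of some $J_\kappa$, or a zero of a non-zero difference
$f_\kappa-f_{\kappa'}$. Distinct critical numbers are $2^{-\mathrm{poly}}$ apart.
Between consecutive ones, the truth of $A_{\cM_1,R}(\wp)>A_{\cM_2,R}(\wp)$ does not
change. If this inequality holds at a point that is not an endpoint of any $J_\kappa$,
then by Lemma~\ref{lem:max} it holds in a neighborhood, and so on a whole open
interval between critical numbers. Hence, if it holds at all, it holds at a rational
number of polynomial size. Such a witness is checked with
Proposition~\ref{prop:known}.

\subsection{Lower complexity bounds}\label{sec:lower}

A \emph{program} is a sequence $\psi_0,\dots,\psi_r$ of functions on $[0,1]$ with
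$\psi_0(x)=x$, in which each further $\psi_i$ is given as the maximum of a non-empty
list of expressions
\[
  \sum\nolimits_{j<i}c_j\psi_j\ -\ c\qquad\text{with rational }c_j,c\geq0.
\]
It \emph{computes} $\psi_r$. Programs compute only convex functions. A single error
state allows us to compare such a function with a parabola.

\begin{lemma}\label{lem:program}
Fix $R$. From a program computing $\psi$ one can construct in polynomial time an MDP
with repair with one error state, and integers $\gamma>0$ and $\delta\geq0$, such that
\begin{equation}\label{eq:program}
  A(\wp)+\gamma\,\wp\ =\ \gamma+\delta+\gamma\,\frac{\psi(x)-x^2}{1+x}
  \qquad\text{for all }\wp\in(0,1]\text{ and }x=1-\wp.
\end{equation}
The number of states is linear in the number of expressions.
\end{lemma}

\begin{proof}
Put $w=2/(1+x)$, $\varphi_i=w\psi_i$ for $i\leq r$, and
$\varphi_{r+1}=\varphi_r+\varphi_0$. By \eqref{eq:V}, $\varphi_0$ is the optimal
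availability from the state $s_0$ of Fig.~\ref{fig:ex}. Since $-w=\varphi_0-2$, each
$\varphi_i$ with $i\geq1$ is a maximum of expressions $\sum_{j<i}d_j\varphi_j+d$ with
rational $d_j\geq0$ and $d$. Choose an integer $\Lambda\geq1$ with
$\Lambda\geq2\sum_jd_j$ for all these expressions.

We add operational states $s_1,\dots,s_{r+1}$ of payoff $0$ to Fig.~\ref{fig:ex}, and
make $s_{r+1}$ initial. The state $s_i$ has one action for each expression of
$\varphi_i$. This action moves to $s_j$ with probability $d_j\Lambda^{j-i}$. With the
remaining probability $q\geq1/2$, it moves to a new absorbing operational state of
payoff $d\Lambda^{-i}/q$. For the moment we allow arbitrary rational payoffs.

Every scheduler is absorbed almost surely, so its availability is the expected payoff
of the final state. Resilience constrains only the behavior after $s_0$ is reached. By
induction, the optimal availability from $s_i$ is $\Lambda^{-i}\varphi_i$. Finally,
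add a common natural number to the payoffs of all absorbing states to make them
non-negative, and multiply them by a common multiple of $\Lambda^{r+1}$ and their
denominators. This gives $A=\delta+\frac\gamma2\varphi_{r+1}$ with integers $\gamma>0$
and $\delta\geq0$. Equation \eqref{eq:program} follows from
\[
  \frac{\varphi_{r+1}}2\ =\ \frac{\psi+x}{1+x}\ =\ x+\frac{\psi-x^2}{1+x}.
\]
All numbers in the construction have polynomial length.\qed
\end{proof}

Next, we approximate the parabola by short programs. Let $\tau_k(x)$ be the distance
from $x$ to the nearest multiple of $2^{-k}$, and put
\[
  L_k=x^2-\tau_k^2,\qquad U_k=x^2+\tau_k\,(2^{-k}-\tau_k).
\]
These are the approximations of $x^2$ by tangents and by chords at the multiples of
$2^{-k}$. We have $\tau_{k+1}=\min(\tau_k,2^{-k-1}-\tau_k)$ and
$U_k-4^{-k-1}=x^2-(2^{-k-1}-\tau_k)^2$. It follows that on $[0,1]$
\begin{equation}\label{eq:LU}
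\begin{aligned}
  U_0&=x, & U_{k+1}&=\tfrac12U_k+\tfrac12L_k,\\
  L_0&=\max(0,\,2x-1),\qquad & L_{k+1}&=\max(L_k,\ U_k-4^{-k-1}).
\end{aligned}
\end{equation}
So $L_n$ and $U_n$ are computed by programs with $O(n)$ expressions. Applying
Lemma~\ref{lem:program} to $L_n$ already shows how irregular a curve can be.

\begin{corollary}
For every $R$ and $n\geq1$ there is an MDP with repair with $O(n)$ states and one
error state whose curve has $2^n+1$ distinct rational pieces. For a suitable $c>0$,
the function $A(\wp)+c\,\wp$ attains its maximum at exactly $2^n$ thresholds, namely
the multiples of $2^{-n}$ in $(0,1]$.
\end{corollary}

\subsubsection{Proof of the lower bounds in Theorem~\ref{thm:compl}.}
We reduce from the NP-complete problem \textsc{Max-Cut}~\cite{GJS76}. The input is a
graph with vertices $0,\dots,\nu-1$ and a set $E$ of $m\geq1$ edges, and an integer
$K\geq1$. The question is whether some cut contains at least $K$ edges. Put
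\[
  B=\lceil\log_2(16m)\rceil,\qquad n=(2\nu+1)B,\qquad
  \varepsilon=2^{-n}\,4^{-\nu B}.
\]
Vertex $i$ is represented by the sawtooth function
\[
  z_i\ =\ 2^{iB+1}\tau_{iB}\ =\ 2\cdot4^{iB}\,(U_{iB}-L_{iB}),
\]
which is twice the distance from $2^{iB}x$ to the nearest integer. Let
$\cut(x)=\sum_{\{i,j\}\in E}|z_i(x)-z_j(x)|$.

This sum is a convex function of the vector $(z_i)\in[0,1]^\nu$. It is therefore at
most its largest value on $\{0,1\}^\nu$, which is the size of a maximum cut.
Conversely, given $\sigma\in\{0,1\}^\nu$, let $x_\sigma=\sum_i\sigma_i2^{-iB-1}<1$.
Modulo $1$, the number $2^{iB}x_\sigma$ is within $2^{-B}$ of $\sigma_i/2$. Hence
$|z_i(x_\sigma)-\sigma_i|\leq2^{1-B}$, and $\cut(x_\sigma)$ is within
$m\,2^{2-B}\leq1/4$ of the size of the cut $\sigma$.

We claim that a program of polynomial size computes
\[
  \psi\ =\ U_n+\frac\varepsilon m\Bigl(\cut-K+\frac12\Bigr).
\]
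Unfolding \eqref{eq:LU} gives $U_k=2^{-k}x+\sum_{l<k}2^{l-k}L_l$. Thus $U_n$ is a
linear combination of $x,L_0,\dots,L_{n-1}$ with all coefficients at least $2^{-n}$.
Each $z_i$ is a linear combination of the same functions, with coefficients of
absolute value at most $2\cdot4^{iB}\leq4^{\nu B}/2$. By the choice of $\varepsilon$,
all coefficients of $U_n\pm\varepsilon(z_i-z_j)$ are non-negative. So for each edge,
one further line of the program computes the maximum of these two functions, which is
$U_n+\varepsilon|z_i-z_j|$. The last line averages over the edges and subtracts
$\varepsilon(K-\frac12)/m$. This proves the claim.

By the choice of $n$ we have $0\leq U_n-x^2\leq4^{-n-1}\leq\varepsilon/(4m)$. If some
cut $\sigma$ has at least $K$ edges, then
$\psi(x_\sigma)-x_\sigma^2\geq\varepsilon/(4m)>0$. Otherwise $\cut\leq K-1$, and
$\psi(x)-x^2\leq-\varepsilon/(4m)<0$ for all $x\in[0,1]$.

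Let $\cM_1,\gamma,\delta$ be given by Lemma~\ref{lem:program}. By \eqref{eq:program},
$A_{\cM_1,R}(\wp)+\gamma\wp$ exceeds $\gamma+\delta$ for some $\wp$ in the first
case, and is smaller than $\gamma+\delta$ for all $\wp$ in the second. This proves the
NP-hardness in (b), with $c=\gamma$ and $\theta=\gamma+\delta$.

For (c), let $\cM_2$ consist of one $(0,1)$-switch, where $\fast$ and $\slow$ lead to
absorbing operational states of payoff $\delta$ and $\gamma+\delta$, respectively. Its
curve is $\gamma+\delta-\gamma\wp$. So $A_{\cM_1,R}\leq A_{\cM_2,R}$ holds everywhere
iff no cut has $K$ or more edges.\qed

\medskip
The reduction relies on exponentially small differences, and the hardness concerns the
exact optimum. Since $A$ is non-increasing, rounding a threshold $\wp\geq1/k$ down to
a multiple of $1/k$ decreases $A(\wp)+c\,\wp$ by at most $c/k$.

\appendix

\section{Proof of Lemma~\ref{lem:mix}}

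This is the usual argument with occupation measures (see, e.g., \cite{Altman99}). Let
$X$ be the set of non-operational states of $\hM$ that can occur in a repair from $e$.
For $s\in X$, let $y_{s,\alpha}$ be the expected number of times the given plan takes
the action $\alpha$ in $s$. These numbers are finite and satisfy
\[
  y\geq0,\qquad
  \sum_\alpha y_{s,\alpha}-\sum_{s'\in X}\sum_\alpha y_{s',\alpha}\,\hat P(s',\alpha,s)
  \ =\ \begin{cases}1&\text{if }s=e,\\0&\text{if }s\in X\setminus\{e\},\end{cases}
\]
where $\hat P$ is the transition function of $\hM$. Moreover, $T$ is the sum of all
entries of $y$, and $\mu(z)=\sum_{s,\alpha}y_{s,\alpha}\hat P(s,\alpha,z)$ for
operational $z$.

The constraints define a pointed polyhedron. So $y$ is a convex combination of its
vertices plus a non-negative solution $y'$ of the homogeneous equations. Adding up
these equations shows that $y'$ sends no flow to the operational states. Removing $y'$
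therefore preserves $\mu$ and does not increase $T$.

It remains to show that each vertex comes from a basic plan. Let $X'\ni e$ be the set
of states at which the vertex has a positive entry. The columns of the constraint
matrix that belong to its positive entries are linearly independent and vanish outside
the rows of $X'$. Hence there are at most $|X'|$ of them, i.e., exactly one action for
each state of $X'$. If $Q$ is the substochastic matrix of these actions on $X'$, then
$I-Q$ is invertible. So the repair that uses these actions has finite expected length,
and its expected frequencies form the given vertex.\qed

\section{Proof of Lemma~\ref{lem:round}}

A scheduler for one round assigns distributions to finitely many paths, so these
schedulers form a compact set. The probability of each path, and thus the ratio of
expected payoff to expected length, is continuous on this set. Such a scheduler is
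$\wp$-resilient iff
\[
  \Pr(\pi\text{ occurs and the repair after }\pi\text{ is on time})
  \ \geq\ \wp\cdot\Pr(\pi\text{ occurs})
\]
for all paths $\pi$ within the round that end in an error state. This condition is
closed jointly in the scheduler and in $\wp$. If it cannot be met, then
$A(\wp)=-\infty$. Otherwise the ratio attains a maximum $v$.

Repeating a maximizer in every round is $\wp$-resilient and has availability $v$, by
the strong law of large numbers. Conversely, consider any $\wp$-resilient scheduler,
and let $Y_i$ be the payoff of the $i$-th round minus $v$ times its length. The $Y_i$
are uniformly bounded, and their conditional expectations given the earlier rounds are
at most $0$. The strong law for bounded martingale differences gives
$\limsup_n\frac1n\sum_{i\leq n}Y_i\leq0$ almost surely. As rounds have length between
$1$ and $|S|$, the mean payoff is almost surely at most $v$. So $A(\wp)=v$.

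Finally, let $A(\wp)$ be finite and $\wp_j\uparrow\wp$. Maximizers for the $\wp_j$
have a convergent subsequence, and its limit is $\wp$-resilient. Hence
$A(\wp)\geq\lim_jA(\wp_j)$. The reverse inequality holds by monotonicity.\qed

\end{document}
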